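# A Short Proof of the Separation Theorem for Diamond Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diamond sampling searches for the largest entries of a product $A^TB$ by keeping a random counter for each entry. The main theorem of Ballard, Kolda, Pinar, and Seshadhri says that, for nonnegative inputs and enough samples, every entry above $\tau$ gets a larger counter than every entry below $\tau/4$, with high probability. We give a short proof that quotes no concentration bound. It applies Markov's inequality to an exponential of the difference of two counters, and uses only the range and the mean of a single update. The proof also lowers the constant in the sample bound from 12 to 4.

## I. Introduction

Recommending a product, predicting a link, and detecting a duplicate record can all be posed as a search for two vectors with a large dot product. The all-pairs form of this search is the following.

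**Defn. 1** (Maximum all-pairs dot-product search [1]). The input consists of matrices $A\in\mathbb{R}^{d\times m}$ and $B\in\mathbb{R}^{d\times n}$ and an integer $t$. The task is to locate the $t$ entries of $C=A^TB$ of largest magnitude.

Ballard, Kolda, Pinar, and Seshadhri [1] introduced *diamond sampling* for this task, following the wedge sampling of Cohen and Lewis [2]. Their algorithm draws $s$ samples using a weight matrix $W$ and builds counters $x_{ij}$ with means proportional to $c_{ij}^2$. Their main theorem [1, Theorem 4] concerns inputs with entries in $[0,K]$. It states that if

$$
s\ \ge\ 12K\|W\|_1\log(2mn/\delta)/\tau^2, \tag{1}
$$

then, with probability at least $1-\delta$, every entry above $\tau$ has a strictly larger counter than every entry below $\tau/4$. We call this the *separation theorem*.

### A. Previous analyses

The proof in [1] first establishes a relative-error estimate for one counter, using the upper and lower multiplicative Chernoff bounds. It then places a cutoff between the large and the small counters. The estimate keeps the large counters above the cutoff, and a third tail inequality keeps the small ones below it. All three inequalities are quoted from [3]. We know of no other published proof of this theorem.

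Later work studies related samplers. Lu, Hu, and Zeng [4] treat factorized tensors, and Ding, Yu, and Hsieh [5] treat signed inputs with a single query vector. In the single-query setting, Bruch [6, Section 8.2.3] compares two counters by means of Bennett's inequality.

The closest work, and the simplest related argument we know, is the analysis of wedge sampling by Lorenzen and Pham [7, Theorem 1]. A wedge sample changes the difference of two counters by $-1$, $0$, or $1$. They compute the moment generating function of this three-point distribution, minimize it, and apply Markov's inequality. That computation carries over to diamond sampling with binary inputs. It does not cover the full separation theorem, where the size of an update is a random entry of $B$.

### B. The linear-bound approach

We take from [7] the idea of applying the exponential moment method [8] directly to the difference of two counters. We replace the computation and minimization of the generating function by the inequality

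$$
4^{v-u}\ \le\ 1+3v-\tfrac34u \qquad (0\le u,v\le 1).
$$

The right side is linear, so its expectation needs only the means of $u$ and $v$. Bounding an exponential by its chord is a classical device, used by Hoeffding [9]. What we add is the observation that these two ideas together make the rest of the earlier analysis unnecessary.

### C. Our contributions

**A shorter proof.** We prove the separation theorem for all nonnegative inputs from first principles. Compared with [1], the proof has no estimation lemma, no cutoff, no separate treatment of large and small entries, and no quoted tail bound. Compared with [7], it does not find the distribution of an update, does not optimize a parameter, and does not require that a sample touch only one counter.

**A stronger statement.** Theorem 2 needs less than a third of the number of samples in (1). Corollary 3, which is not needed for the theorem, shows that the same lines handle any additive gap between two entries.

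## II. Preliminaries and notation

We follow the notation of [1]. Throughout, the entries of $A\in\mathbb{R}^{d\times m}$ and $B\in\mathbb{R}^{d\times n}$ lie in $[0,K]$, and

$$
c_{ij}=\sum_k a_{ki}b_{kj}.
$$

Column $i$ of $A$ is $a_{*i}$, and row $k$ of $B$ is $b_{k*}$. For both vectors and matrices, $\|\cdot\|_1$ is the sum of the absolute values of the entries. Logarithms are natural. We use Markov's inequality in the form $\Pr[Z\ge1]\le\mathbb{E}[Z]$ for $Z\ge0$.

## III. Diamond sampling

Algorithm 1 is the sampling phase of [1, Algorithm 3]. We omit the sign factor in its update, which equals 1 for nonnegative inputs. We assume $\|W\|_1>0$, since otherwise $C=0$ and there is nothing to sample.

> **Algorithm 1** (Diamond sampling with nonnegative inputs [1]).
>
> Set $w_{ki}=a_{ki}\|a_{*i}\|_1\|b_{k*}\|_1$ for all $k,i$, and start every counter $x_{ij}$ at zero. Repeat the following $s$ times, independently.
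>
> 1. Draw $(k,i)$ with probability $w_{ki}/\|W\|_1$.
> 2. Draw $j$ with probability $b_{kj}/\|b_{k*}\|_1$.
> 3. Draw $k'$ with probability $a_{k'i}/\|a_{*i}\|_1$.
> 4. Add $b_{k'j}$ to $x_{ij}$.

If $A$ and $B$ are viewed as the edge weights of a tripartite graph, Steps 1–3 choose a path $(k',i,k,j)$. Step 4 records the weight of the edge that closes this path into a diamond.

## IV. Analysis of diamond sampling

We compute the mean of one update and then prove the theorem.

### A. Expectation

The following calculation is from [1, Lemmas 1 and 2]. We include it so that the proof is complete.

**Lemma 1.** *The amount that one iteration adds to a fixed counter $x_{ij}$ lies in $[0,K]$ and has mean $c_{ij}^2/\|W\|_1$.*

*Proof.* The amount is zero or an entry of $B$. Multiplying the probabilities in Steps 1–3 shows that the path $(k',i,k,j)$ is drawn with probability $a_{ki}b_{kj}a_{k'i}/\|W\|_1$. (If $w_{ki}=0$, the path is never drawn and this expression is also zero.) The mean is therefore

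$$
\sum_{k,k'}\frac{a_{ki}b_{kj}\,a_{k'i}b_{k'j}}{\|W\|_1}=\frac{c_{ij}^2}{\|W\|_1}. \qquad\square
$$

### B. Separation bound

Condition (1) implies the hypothesis below, so this theorem contains [1, Theorem 4].

**Theorem 2.** *Let $A$ and $B$ have entries in $[0,K]$, let $\tau>0$ and $0<\delta<1$, and run Algorithm 1 with*

$$
s\ \ge\ 4K\|W\|_1\log(mn/\delta)/\tau^2 .
$$

*With probability at least $1-\delta$, we have $x_{ij}>x_{i'j'}$ simultaneously for all indices such that $c_{ij}>\tau$ and $c_{i'j'}<\tau/4$.*

*Proof.* Fix such indices and put $p=\tau^2/(K\|W\|_1)$. Let $Ku$ and $Kv$ be the amounts that one iteration adds to $x_{ij}$ and $x_{i'j'}$. By Lemma 1, we have $u,v\in[0,1]$, $\mathbb{E}[u]\ge p$, and $\mathbb{E}[v]\le p/16$.

A convex function on $[0,1]$ lies below its chord, so

$$
4^{v}\cdot4^{-u}\ \le\ (1+3v)\left(1-\tfrac34u\right)\ \le\ 1+3v-\tfrac34u. \tag{2}
$$

Taking means gives $\mathbb{E}[4^{v-u}]\le 1-9p/16\le e^{-p/2}$. By Markov's inequality and the independence of the iterations,

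$$
\Pr[x_{i'j'}\ge x_{ij}]\ \le\ \mathbb{E}\left[4^{(x_{i'j'}-x_{ij})/K}\right]=\left(\mathbb{E}[4^{v-u}]\right)^s\ \le\ e^{-sp/2}\ \le\ \left(\frac{\delta}{mn}\right)^2. \tag{3}
$$

There are at most $(mn)^2$ choices of indices, so the probability that any comparison fails is at most $\delta^2\le\delta$. $\square$

### C. Other gaps

The authors of [1] remark that the ratio 4 between the two thresholds may be changed. In our proof this amounts to changing the base of the exponential. The result is the diamond analogue of the wedge bound in [7].

**Corollary 3.** *If $c_{ij}>c_{i'j'}$, then*

$$
\Pr[x_{i'j'}\ge x_{ij}]\ \le\ \exp\left(-\frac{s\,(c_{ij}-c_{i'j'})^2}{K\|W\|_1}\right).
$$

*Proof.* Write $c=c_{ij}$ and $c'=c_{i'j'}$. With any base $r>1$ in place of 4, inequality (2) becomes $r^{v-u}\le1+(r-1)v-(1-1/r)u$. Lemma 1, the first two steps of (3), and $1+z\le e^z$ then give

$$
\Pr[x_{i'j'}\ge x_{ij}]\ \le\ \exp\left(s\cdot\frac{(r-1)c'^2-(1-1/r)c^2}{K\|W\|_1}\right).
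$$

If $c'>0$, take $r=c/c'$, which makes the numerator $-(c-c')^2$. If $c'=0$, let $r\to\infty$. $\square$

To interpret this bound, fix a resolution $\Delta>0$ and take $s\ge2K\|W\|_1\log(mn/\delta)/\Delta^2$. By a union bound, with probability at least $1-\delta$ the counters correctly order every two entries of $C$ that differ by at least $\Delta$. For given $K$ and $\|W\|_1$, the guarantee thus depends on two dot products only through their difference, even when their ratio is close to 1.
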